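# Generic $K$-user Interference Channels of Rank $r$: $r^2$ Users Are Necessary and Sufficient for $r$ Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-user single-antenna Gaussian interference channel whose channel matrix has rank $r$. The matrix is known to all nodes, and it is either constant and generic or fades through $r$ Rayleigh scatterers. Rank one is the degraded channel. For rank $r$, genie-aided arguments bound the sum degrees of freedom (DoF) by $\min\{r,K/2\}$.

We prove that this bound is attained if and only if $\min\{r,K-r\}\le\sqrt K$. In particular, users that do not cooperate achieve the $r$ DoF of full cooperation if and only if $K\ge r^2$. With fewer users the loss is positive, but at most $r2^{-\lfloor K/r\rfloor}$. The converse holds for arbitrary codes.

## I. Introduction

The sum-capacity of the Gaussian $K$-user interference channel ($K$-IFC) is known only for special channel matrices. The channel has $K\ge2$ single-antenna pairs, complex inputs of average power at most $P$, and outputs
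$$Y_k=\sum_{j=1}^K h_{k,j}X_j+Z_k,\qquad Z_k\sim\mathcal{CN}(0,1),\quad k\in[1:K].$$
Transmitter $k$ has an independent message $W_k$ for receiver $k$. With $C_{\rm sum}(P)$ the sum-capacity, let
$$\mathrm{DoF}=\limsup_{P\to\infty}C_{\rm sum}(P)/\log P .$$

We consider channel matrices of the form
$$\mathbf H=\mathbf A\mathbf B^T,\qquad h_{k,j}=\mathbf a_k^T\mathbf b_j,\qquad \mathbf A,\mathbf B\in\mathbb C^{K\times r},\quad 1\le r\le K. \tag{1}$$
Such a matrix arises when all signals travel through $r$ scatterers [3]. We treat two models, and in both all nodes know $(\mathbf A,\mathbf B)$.

- In the *constant channel*, $(\mathbf A,\mathbf B)$ is fixed. We call it *generic* if its $2Kr$ entries are algebraically independent over $\mathbb Q$. Almost every pair is generic.
- In the *fading channel*, the entries of $(\mathbf A,\mathbf B)$ are i.i.d. $\mathcal{CN}(0,1)$ and are drawn afresh at each channel use.

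*We ask for which $(K,r)$ the genie-aided outer bound, which is exact for $r=1$, gives the correct DoF.*

### A. Past Work

Jose and Vishwanath [2] found the sum-capacity of constant channels with $r=1$. Building on Kramer [4], Tuninetti [1] derived an outer bound for every memoryless $K$-IFC. That bound recovers the result of [2], and it is also tight for a class of upper triangular ("Z-like") channels. Applied to the set of all users and to pairs of users, it gives, for generic gains,
$$\mathrm{DoF}\le\min\{r,K/2\}. \tag{2}$$
The first term is the DoF under full cooperation. The second is the bound of Høst-Madsen and Nosratinia [5].

For unconstrained matrices, interference alignment achieves $K/2$, both with fading [6], [8] and for almost all constant real gains [7]. These schemes rely on the direct gains being unrelated to the cross gains. Low rank removes this property: if $K>2r$, each direct gain is a rational function of the cross gains.

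Etkin and Ordentlich [9] used additive combinatorics to show that nonzero rational gains give less than $K/2$. General DoF formulas followed [10], [11], but they involve optimizations that are hard to evaluate. Gül et al. [12] gave a condition for $1/2$ DoF per user that is sufficient for all real matrices and necessary for almost all of them. Rank-deficient matrices form a null set, so that converse does not cover them. Work on rank-deficient MIMO channels, such as [13], restricts the ranks of individual links rather than the rank of the whole network.

To the best of our knowledge, it was not known whether $r$ DoF are achievable for general $r$ with any number of users, nor whether (2) can be loose for generic gains.

### B. Contributions and Paper Organization

1. Section II states exactly when (2) is tight, for generic constant channels and for the fading channel.
2. Section III gives two alignment schemes. One achieves $r$ DoF with $r^2$ users, and the other approaches $r$ exponentially fast in $K/r$.
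3. Section III also gives the matching converses and compares the result with Z-like channels.

Conclusions are in Section IV. The longer proofs are deferred to the Appendix.

## II. Main Result

**Theorem 1.** *Let $K\ge2$ and $1\le r\le K$. For every generic constant channel, and for the fading channel:*

*(a) if $\min\{r,K-r\}\le\sqrt K$, then $\mathrm{DoF}=\min\{r,K/2\}$;*

*(b) if $\min\{r,K-r\}>\sqrt K$, then $\mathrm{DoF}<\min\{r,K/2\}$;*

*(c) in all cases,*
$$\mathrm{DoF}\ge\sum_{k=1}^K2^{-\lceil k/r\rceil}. \tag{3}$$

*Proof.* The achievability statements are proved in Section III-B and part (b) in Section III-C. The bound (2) is rederived for both models in the Appendix. ∎

Some comments follow.

1. Theorem 1 gives $\mathrm{DoF}=r$ if and only if $K\ge r^2$. From that point on, joint processing at all transmitters and all receivers adds no DoF.

2. The right side of (3) is at least $r(1-2^{-\lfloor K/r\rfloor})$. It is also at least $\frac34\min\{r,K/2\}$. Thus $r\lceil\log_2(r/\epsilon)\rceil$ users come within $\epsilon$ of $r$, although equality needs $r^2$ users.

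3. The threshold $r^2$ comes from the equation $\sum_k t_k\mathbf b_k\mathbf a_k^T=\mathbf I_r$, which has $K$ unknowns and $r^2$ constraints. It says that scaling the inputs turns $\mathbf H$ into a projector. The scheme in effect adds up $r$ complementary projectors. The converse extracts from any code with $r$ DoF a solution in which the $t_k$ are additive maps.

4. Part (b) assumes neither linear codes nor Gaussian codebooks. In its range we do not determine the exact DoF, and we give no explicit lower bound on the gap to (2).

## III. Gaussian Channels of Rank $r$

We first set up an algebraic description common to both models. We then treat achievability, converses and Z-like channels.

### A. The Field of Channel Gains

For a constant channel, let $\mathbb L\subset\mathbb C$ be the field generated over $\mathbb Q$ by the entries of $(\mathbf A,\mathbf B)$. For the fading channel, let $\mathbb L$ be the field of rational functions of these entries, with rational coefficients. In either case $f\in\mathbb L$ has a value $f(t)$ at time $t$, almost surely.

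A generic constant channel and the fading channel have the same abstract field $\mathbb L$. Each generic pair $(\mathbf A',\mathbf B')$ defines a field embedding $\sigma:\mathbb L\to\mathbb C$ by $(\mathbf A,\mathbf B)\mapsto(\mathbf A',\mathbf B')$.

We use the following fact.

**(G)** Suppose a rational map with rational coefficients has an image containing a nonempty open set. Then its coordinates satisfy no polynomial relation. Hence it sends algebraically independent tuples to algebraically independent tuples.

### B. Achievable DoF

The first lemma lets us design a scheme for parallel channels of our choice. Each must be generic, but they may depend on each other arbitrarily.

**Lemma 2.** *Let the channel matrix have entries in $\mathbb L$. Let $\sigma_1,\dots,\sigma_m:\mathbb L\to\mathbb C$ be embeddings, and put $\boldsymbol\Lambda_{k,j}=\mathrm{diag}(\sigma_1(h_{k,j}),\dots,\sigma_m(h_{k,j}))$. Suppose that matrices $\mathbf V_k\in\mathbb Q^{m\times s_k}$ satisfy*
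$$\mathbf V_k^T\boldsymbol\Lambda_{k,j}\mathbf V_j=0\quad(j\ne k),\qquad \det(\mathbf V_k^T\boldsymbol\Lambda_{k,k}\mathbf V_k)\ne0. \tag{4}$$
*Then $\mathrm{DoF}\ge\sum_k s_k/m$ in both models.*

The proof is in the Appendix. It combines the pairing idea of ergodic alignment [8] with the monomial constructions of [6], [7], [12].

**Lemma 3.** *Let $K=(m-1)r+s$ with $m\ge2$, $0\le s\le r$ and $s^2\le K$. There are generic pairs $(\mathbf A_t,\mathbf B_t)$, $t\in[1:m]$, such that $\sum_t\mathbf A_t\mathbf B_t^T$ is diagonal and invertible.*

*Proof.* We first find a nonempty open set of pairs $(\mathbf A_1,\mathbf B_1)$ for which some invertible diagonal $\mathbf D$ satisfies
$$\mathrm{rank}(\mathbf D-\mathbf A_1\mathbf B_1^T)\le K-s=(m-1)r. \tag{5}$$
This is trivial for $s=0$, so let $s\ge1$.

Choose $\mathbf U,\mathbf V\in\mathbb C^{K\times s}$ such that $\mathbf U^T\mathbf V$ is invertible and $\mathbf D\mapsto\mathbf U^T\mathbf D\mathbf V$ maps the diagonal matrices onto $\mathbb C^{s\times s}$. Both conditions are Zariski-open and can be met. For the second, let $s^2$ rows of $(\mathbf U,\mathbf V)$ run through all pairs of standard basis vectors. Multiplying $\mathbf V$ on the right, we may assume $\mathbf U^T\mathbf V=\mathbf I$.

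Take a projector $\boldsymbol\Pi$ of rank $r-s$ with $\boldsymbol\Pi\mathbf V=0$ and $\mathbf U^T\boldsymbol\Pi=0$. Then $\mathbf H_0=\mathbf V\mathbf U^T+2\boldsymbol\Pi$ has rank $r$. The matrix $\mathbf I-\mathbf H_0$ has rank $K-s$, with left and right kernels spanned by $\mathbf U$ and $\mathbf V$.

At $\mathbf I-\mathbf H_0$, the manifold of matrices of rank $K-s$ has tangent space $\{\mathbf E:\mathbf U^T\mathbf E\mathbf V=0\}$. The diagonal matrices are transversal to this space. By the implicit function theorem, (5) has a solution $\mathbf D$ near $\mathbf I$ whenever $\mathbf A_1\mathbf B_1^T$ is near $\mathbf H_0$.

Now, for invertible diagonal $\mathbf D$ and $\mathbf G\in GL_{mr}(\mathbb C)$, set
$$\bar{\mathbf A}=[\mathbf A_1\cdots\mathbf A_m]=\mathbf D[\mathbf I_K\ \ 0]\mathbf G,\qquad \bar{\mathbf B}=[\mathbf B_1\cdots\mathbf B_m]=[\mathbf I_K\ \ 0]\mathbf G^{-T}.$$
Then $\sum_t\mathbf A_t\mathbf B_t^T=\bar{\mathbf A}\bar{\mathbf B}^T=\mathbf D$. Every solution of this equation has the above form: obtain $\mathbf G$ by appending to $\mathbf D^{-1}\bar{\mathbf A}$ a basis of the left kernel of $\bar{\mathbf B}^T$.

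A pair satisfying (5) extends to such a solution. Hence the image of $(\mathbf D,\mathbf G)\mapsto(\mathbf A_1,\mathbf B_1)$ contains an open set. Permuting the column blocks of $\mathbf G$ gives the same for each $t$. Choose the free entries of $(\mathbf D,\mathbf G)$ algebraically independent and apply (G). ∎

**Achievability in Theorem 1(a).** In the setting of Lemma 3, the all-ones vectors $\mathbf V_k=\mathbf 1_m$ satisfy (4). Hence $\mathrm{DoF}\ge K/m$.

If $K\ge2r$, the hypothesis reads $K\ge r^2$. For $r=1$, a single user suffices. For $r\ge2$, keep $r^2$ users and take $m=s=r$, which gives $r$ DoF.

If $K<2r$, the hypothesis reads $(K-r)^2\le K$. Take $m=2$ and $s=K-r$, which gives $K/2$ DoF. ∎

**Proof of Theorem 1(c).** We show how to add $r$ users with $1/2$ DoF each, while halving the DoF of the existing users.

Let $(\mathbf A',\mathbf B')$ be a generic pair for the existing users. Let $\mathbf G\in GL_{2r}(\mathbb C)$ have entries algebraically independent over $\mathbb Q(\mathbf A',\mathbf B')$. Put
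$$[\mathbf A_1\ \mathbf A_2]=\begin{pmatrix}\mathbf I_r&0\\0&\mathbf A'\end{pmatrix}\mathbf G,\qquad[\mathbf B_1\ \mathbf B_2]=\begin{pmatrix}\mathbf I_r&0\\0&\mathbf B'\end{pmatrix}\mathbf G^{-T}.$$
Then $\mathbf A_1\mathbf B_1^T+\mathbf A_2\mathbf B_2^T=\mathrm{diag}(\mathbf I_r,\mathbf A'\mathbf B'^T)$.

To see that both pairs are generic, write $\mathbf G$ in $r\times r$ blocks and specialize to $\mathbf G_{21}=\mathbf G_{22}=\mathbf I$. With $\mathbf F=(\mathbf G_{11}-\mathbf G_{12})^{-T}$ we get
$$\mathbf A_1=\begin{pmatrix}\mathbf G_{11}\\ \mathbf A'\end{pmatrix},\qquad\mathbf B_1=\begin{pmatrix}\mathbf F\\-\mathbf B'\mathbf G_{12}^T\mathbf F\end{pmatrix}.$$
These pairs cover an open set as $(\mathbf G_{11},\mathbf G_{12},\mathbf A',\mathbf B')$ varies, so (G) applies. Swapping the column blocks of $\mathbf G$ handles the second pair.

Given a solution of (4) on $m$ generic channels, replace each channel by two in this way. Give each new user the matrix $\mathbf I_m\otimes\mathbf 1_2$, and each old user the matrix $\mathbf V_k\otimes\mathbf 1_2$. Then (4) holds on the $2m$ channels.

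Start with no users and $m=1$, and repeat this step $\lceil K/r\rceil$ times. User $k$ ends with $s_k/m=2^{-\lceil k/r\rceil}$. Keep the first $K$ users and apply Lemma 2. ∎

### C. Outer Bounds

The next theorem does not require a constant channel to be generic.

**Theorem 4.** *Consider a constant channel of the form (1), or the fading channel. Suppose that, over $\mathbb L$, the vectors $\mathbf a_k$ are pairwise linearly independent and the $K+1$ matrices*
$$\mathbf I_r,\ \mathbf b_1\mathbf a_1^T,\ \dots,\ \mathbf b_K\mathbf a_K^T$$
*are linearly independent. Then $\mathrm{DoF}<r$.*

The key step is that a code with $r$ DoF must behave like a linear code: sums and differences of codewords remain decodable. The hypothesis resembles the independence condition of Gowers and Wolf [18], but we do not use their results.

**Theorem 5.** *Let $K\ge3$. If a generic constant channel, or the fading channel, has $\mathrm{DoF}=K/2$, then $(K-r)^2\le K$.*

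The entropy part of this proof follows the strategy of [9], [12]. The dimension count is a nonsymmetric analogue of the identifiability count in factor analysis [14]. Both theorems are proved in the Appendix.

**Proof of Theorem 1(b).** If $K\ge2r$, the hypothesis reads $K<r^2$. The matrices in Theorem 4 are independent when the $\mathbf b_k\mathbf a_k^T$ are distinct matrix units other than $\mathbf e_1\mathbf e_1^T$. Hence they are independent generically. Since $r\ge2$, generic vectors $\mathbf a_k$ are pairwise independent, and Theorem 4 applies.

If $K<2r$, the hypothesis reads $(K-r)^2>K$. This forces $K\ge3$, and we apply Theorem 5 together with (2). ∎

**Example 1.** Let $r=3$. For $K=3,4,5$ the DoF is $K/2$. For $K=6,7,8$ it lies in $[5/2,3)$. For $K\ge9$ it equals $3$. The pair $(K,r)=(6,3)$ is the smallest for which (2) is loose.

### D. Z-like Channels

For $r=1$ and suitably ordered users, deleting the links below the diagonal leaves the sum-capacity unchanged [1]. For higher rank it can change even the DoF.

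**Corollary 6.** *In the setting of Theorem 1, set the entries of $\mathbf H$ below the diagonal to zero. The resulting channel has $\mathrm{DoF}=\min\{r,K/2\}$. Thus the deletion increases the DoF exactly when $\min\{r,K-r\}>\sqrt K$.*

*Proof.* The derivation of (2) in the Appendix covers this channel.

For achievability, keep $\min\{K,2r\}$ users. Their gains on and above the diagonal are algebraically independent. Indeed, a $2r\times2r$ matrix with blocks $\mathbf H_{11}$, $\mathbf H_{22}$ and invertible $\mathbf H_{12}$ has rank $r$ once $\mathbf H_{21}=\mathbf H_{22}\mathbf H_{12}^{-1}\mathbf H_{11}$, so (G) applies.

There are therefore two embeddings of $\mathbb L$ that agree on the diagonal gains and take opposite values on the gains above the diagonal. Apply Lemma 2 with $\mathbf V_k=\mathbf 1_2$. ∎

## IV. Conclusions

For generic constant channels of rank $r$, and for their fading counterpart, the genie-aided bound (2) is tight exactly when the rank or the corank is at most $\sqrt K$. With $r^2$ users, coding without cooperation achieves all the DoF that the propagation medium offers. The exact DoF for $\sqrt K<r<K-\sqrt K$ remains open.

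## Appendix

**Proof of Lemma 2.** Let $\mathcal F_N\subset\mathbb C$ be the $\mathbb Q$-span of all products of at most $N$ of the numbers $\sigma_t(h_{k,j})$. Its dimension $f_N$ is nondecreasing and polynomially bounded in $N$. So $f_N/f_{N+1}$ comes arbitrarily close to $1$.

Make $\mathbb C^m$ a vector space over $\mathbb L$ by $\lambda\cdot z=(\sigma_t(\lambda)z_t)_t$. Define the $\mathbb Q$-subspaces
$$\mathcal V_k=\mathbf V_k\mathcal F_N^{s_k},\qquad\mathcal R=\mathcal F_{N+1}^m,$$
of dimensions $s_kf_N$ and $M=mf_{N+1}$. Every $\mathcal V_j$ and every $h_{k,j}\cdot\mathcal V_j$ lies in $\mathcal R$. Applying $\mathbf V_k^T$ and using (4), we see that
$$\textstyle\sum_jh_{k,j}\cdot v_j\ \text{ determines }v_k,\quad\text{for }v_j\in\mathcal V_j. \tag{6}$$

Choose a basis of the $\mathbb L$-span of $\mathcal R$ and identify that span with $\mathbb L^p$. The action of $h_{k,j}$ is now ordinary multiplication. It suffices to achieve $\sum_ks_kf_N/M$ DoF.

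*Fading channel.* After rescaling the basis, the vectors of $\mathcal R$ have polynomial entries. For $\theta_1,\dots,\theta_M\in\mathbb C^p$, map $v\in\mathcal R$ to
$$\hat v=(\theta_t^Tv(t))_{t=1}^M\in\mathbb C^M.$$

A basis of $\mathcal R$ gives $M$ polynomials $\theta^Tv$ in $(\theta,\mathbf A,\mathbf B)$. They have rational coefficients and are linearly independent over $\mathbb Q$, hence over $\mathbb C$. Their evaluation determinant at $M$ points is therefore a nonzero polynomial. So we can fix the $\theta_t$ such that, almost surely, $v\mapsto\hat v$ takes a $\mathbb Q$-basis of $\mathcal R$ to a basis of $\mathbb C^M$.

Transmitter $k$ sends Gaussian streams along the images of a basis of $\mathcal V_k$. These directions have finite mean energy. By (6), receiver $k$ can zero-force the interference, which leaves an almost surely invertible channel of size $s_kf_N$. Fatou's lemma gives the required DoF.

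*Constant channel.* This step is a complex-valued form of [11, Th. 3], which we prove by a random projection.

Let $v_k$ be uniform on the combinations of a fixed basis of $\mathcal V_k$ with coefficients in $[1:Q]$, where $Q\ge2$. All sums in (6) lie in a finite set $\mathcal U\subset\mathbb C^p$ with $|\mathcal U|=O(Q^M)$. Fix $Q$, and let $\Delta>0$ be the minimum distance of $\mathcal U$.

Draw $\ell$ independent symbols $v_{k,i}$ and send
$$X_k=\gamma\sum_{i=1}^\ell\theta_i^Tv_{k,i},\qquad\gamma^2=\ell^3|\mathcal U|^\ell,$$
where the $\theta_i$ are i.i.d. $\mathcal{CN}(0,\mathbf I_p)$ and common to all users. Each noiseless output has the form $\gamma\sum_i\theta_i^Tu_i$ with $u\in\mathcal U^\ell$.

Two distinct sequences give outputs within distance $\ell$ with probability at most $\ell^2/(\gamma\Delta)^2$. By the union bound, nearest-neighbor detection of $u$ fails with probability $O(1/\ell)$. Since $\|\theta\|^2\le2p\ell$ with probability at least $1/2$, some such $\theta$ gives error probability $O(1/\ell)$ at all receivers.

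For this $\theta$, a power $P$ with $\log P=\ell\log|\mathcal U|+O(\log\ell)$ suffices. By (6) and Fano's inequality,
$$I(X_k;Y_k)\ge(1-o(1))\,\ell s_kf_N\log Q.$$
These rates are achievable by treating interference as noise. Let $\ell\to\infty$ and then $Q\to\infty$. ∎

**Dimension of signals, and proof of (2).** Fix a sequence of codes with $P\to\infty$, vanishing error probability, and $\sum_kR_k/\log P\to\mathrm{DoF}$. Let $n$ be the block length and $\mathcal G$ the whole channel sequence. The encoders may depend on $\mathcal G$.

For each user, take countably many copies $X_k,X_k',\dots$ of its codeword, with independent messages and the same $\mathcal G$. A *signal* is a formal finite $\mathbb L$-linear combination of these symbols, realized as a sequence in $\mathbb C^n$. Lists of signals are *independent* if they share no symbol. A *copy* of a signal is obtained by replacing its symbols with fresh ones of the same users.

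For a finite list $U$ of signals define
$$\delta(U)=\lim\frac{H(\lfloor U\rfloor\mid\mathcal G)}{n\log P},\qquad\delta(U|V)=\delta(U,V)-\delta(V),$$
where $\lfloor\cdot\rfloor$ rounds real and imaginary parts. There are countably many lists, and the ratios are bounded, as shown next. So all the limits exist along a subsequence.

A Gaussian-integer variable with second moment $x$ has entropy at most $\log(1+x)+O(1)$. Also $\mathbb E\log(1+|f(t)|)<\infty$ for every $f\in\mathbb L$. With the power constraint and Jensen's inequality, these facts give $H(\lfloor U\rfloor|\mathcal G)\le n\log P+O(n)$ for a single signal $U$.

If $U=\sum_if_iU_i$, then at time $t$ the values $\lfloor U\rfloor$ and $\lfloor\sum_if_i\lfloor U_i\rfloor\rfloor$ differ by $O(1+\sum_i|f_i(t)|)$. So the entropy of $\lfloor U\rfloor$ given $\mathcal G$ and the $\lfloor U_i\rfloor$ is $O(n)$. We obtain two properties.

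- **(P1)** $\delta$ obeys the Shannon inequalities, depends only on the $\mathbb L$-span of the list, and is at most the dimension of that span.
- **(P2)** $\delta$ is additive over independent lists, and it is unchanged by renaming the copies of any user.

In particular, $\delta(U+V)\ge\delta(U+V|V)=\delta(U)$ for independent $U,V$.

Put $d_k=\delta(X_k)$, $S_k=\sum_jh_{k,j}X_j$ and $J_k=S_k-h_{k,k}X_k$. We have
$$I(W_k;Y_k^n\mid\lfloor S_k\rfloor,\mathcal G)\le h(Y_k^n-\lfloor S_k\rfloor)-h(Z_k^n)\le n\log3.$$
Fano's inequality then gives $H(W_k\mid\lfloor S_k\rfloor,\mathcal G)=o(n\log P)$. Consequently
$$\delta(X_k|S_k)=0,\qquad\delta(S_k)=d_k+\delta(J_k),\qquad\mathrm{DoF}\le\delta(S_1,\dots,S_K)\le\sum_kd_k. \tag{7}$$

If $k<j$ and $h_{k,j}\ne0$, then $d_k+d_j\le\delta(S_k)\le1$. Summing over pairs gives $\sum_kd_k\le K/2$.

Next let $T=\sum_j\mathbf b_jX_j$, a list of $r$ signals. For the channel (1), $S_k=\mathbf a_k^TT$. For the Z-like channel, $S_k-\mathbf a_k^TT$ is a combination of $X_1,\dots,X_{k-1}$. In both cases, induction gives $\delta(X_1,\dots,X_K|T)=0$. Hence $\sum_kd_k=\delta(T)\le r$, which proves (2). ∎

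**Absorption.** Write $V\preceq U$ if $\delta(U+V')=\delta(U)$ for a copy $V'$ of $V$ independent of $U$. This relation is unchanged when either side is replaced by a copy. It implies $\delta(V)\le\delta(U)$, and also $\lambda V\preceq\lambda U$ for $\lambda\in\mathbb L$.

The next lemma adapts standard sumset arguments. It uses the inequalities of Kaimanovich–Vershik [15] and Ruzsa [16], and the Katz–Tao argument for dilates [17, Sec. 2.8].

**Lemma 7.** *For independent signals $U,V,W$:*

*(i) $V\preceq U$ implies $V\preceq U+W$;*

*(ii) $V\preceq U$ and $W\preceq U$ imply $V+W\preceq U$;*

*(iii) $W\preceq V\preceq U$ implies $W\preceq U$;*

*(iv) if $U\preceq U$, then $\mathbb F=\{\lambda\in\mathbb L:\lambda U\preceq U\}$ is a field.*

*Proof.* The spans of $(U+V,W)$ and $(U+W,V)$ both contain $U+V+W$, and together they span $(U,V,W)$. Submodularity gives
$$\delta(U+V+W)+\delta(U)\le\delta(U+V)+\delta(U+W). \tag{8}$$
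This proves (i) and (ii). Exchanging $U$ and $V$ in (8) proves (iii), because $\delta(U+W)\le\delta(U+V+W)$.

Now let $W$ be independent of a possibly dependent pair $(U_1,U_2)$. The spans of $(U_1+W,U_2+W)$ and $(U_1,U_2)$ both contain $U_1-U_2$. The same argument gives
$$\delta(U_1-U_2)+\delta(W)\le\delta(U_1+W)+\delta(U_2+W). \tag{9}$$

In (iv), clearly $0,1\in\mathbb F$, and (iii) gives closure under products. Inverses follow from $\delta(U+\lambda^{-1}U')=\delta(\lambda U+U')$. For $\lambda,\mu\in\mathbb F$, apply (9) with $U_1=U+\lambda U'$, $U_2=\mu U'$ and $W=U''$. By (ii), the right side equals $2\delta(U)$. Hence $\lambda-\mu\in\mathbb F$. ∎

**Proof of Theorem 4.** Suppose $\mathrm{DoF}\ge r$. Then $\delta(T)=\sum_kd_k=r$. By (P1), any $p$ linearly independent combinations of the components of $T$ have $\delta=p$. Thus, for $j\ne k$,
$$\delta(S_k)=\delta(S_k|S_j)=1,\qquad\delta(J_k)=1-d_k.$$

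*Step 1: the interference absorbs each of its terms.* For $j\ne k$,
$$\begin{aligned}\delta(J_k-h_{k,j}X_j)&=\delta(S_k|X_j,X_k)\\&\ge\delta(S_k|S_j)-\delta(X_j,X_k|S_j)\\&\ge1-d_k=\delta(J_k).\end{aligned}$$
So $h_{k,j}X_j\preceq J_k-h_{k,j}X_j$. Lemma 7(i) gives $h_{k,j}X_j\preceq J_k$.

*Step 2: each input absorbs itself.* Fix $j$ and let $T^*=T+\mathbf b_jX_j'$. For $k\ne j$, the signal $S_k^*=\mathbf a_k^TT^*=S_k+h_{k,j}X_j'$ has $\delta(S_k^*)=1$. By Step 1,
$$\delta(X_k,S_k^*)=d_k+\delta(J_k+h_{k,j}X_j')=1.$$
Hence $\delta(X_k|T^*)=0$ for all $k\ne j$.

Since $\mathbf b_j\ne0$, the span of $T^*$ and these $X_k$ contains $X_j+X_j'$. Therefore
$$\delta(X_j+X_j')+\sum_{k\ne j}d_k\le\delta(T^*)\le r,$$
which means that $X_j\preceq X_j$.

*Step 3: sums and differences are decodable.* Let $\tilde X_j=X_j-X_j'$ for all $j$, or let $\tilde X_j=X_j+X_j'-X_j''$ for all $j$. Define $\tilde S_k$ and $\tilde J_k$ from these inputs.

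By Step 2 and Lemma 7(ii),(iv), we have $\tilde X_j\preceq X_j$. By Step 1 and Lemma 7(ii),(iii), we then have $\tilde J_k\preceq J_k$. So
$$\delta(\tilde X_k,\tilde S_k)=\delta(\tilde X_k)+\delta(\tilde J_k)\le1\le\delta(\tilde S_k),$$
and therefore
$$\delta(\tilde X_k|\tilde S_k)=0. \tag{10}$$

*Step 4: additive decoders.* Let $G$ be a copy of $S_1$, so that $\delta(G)=1$. For each label $\omega=(\boldsymbol\nu,i)\in\mathbb L^r\times\{1,2,3\}$, take a fresh copy $(X_1^\omega,\dots,X_K^\omega)$ of the inputs. Put
$$E^\omega=T^\omega-\boldsymbol\nu G.$$

Let $\mathcal N$ be the set of signals $U$ with $\delta(U|E^{\omega_1},\dots,E^{\omega_p})=0$ for some finite set of labels. It is an $\mathbb L$-subspace containing the components of each $E^\omega$. Moreover, $V\in\mathcal N$ and $\delta(U|V)=0$ imply $U\in\mathcal N$.

For distinct labels,
$$\delta(G,E^{\omega_1},\dots,E^{\omega_p})=\delta(G,T^{\omega_1},\dots,T^{\omega_p})=1+pr,$$
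whereas $\delta(E^{\omega_1},\dots,E^{\omega_p})\le pr$. Thus $G\notin\mathcal N$. Choose an $\mathbb L$-linear functional $\varphi$ on signals with $\varphi(\mathcal N)=0$ and $\varphi(G)=1$.

Define $\psi_k:\mathbb L\to\mathbb L$ by
$$\psi_k(\mathbf a_k^T\boldsymbol\nu)=\varphi(X_k^{(\boldsymbol\nu,i)}).$$
This is well defined. Indeed, if two distinct labels $\omega,\omega'$ have $\mathbf a_k^T\boldsymbol\nu=\mathbf a_k^T\boldsymbol\nu'$, then $S_k^\omega-S_k^{\omega'}=\mathbf a_k^T(E^\omega-E^{\omega'})\in\mathcal N$. By (10), $X_k^\omega-X_k^{\omega'}\in\mathcal N$.

The three-term case of (10), with labels $(\boldsymbol\nu,1)$, $(\boldsymbol\nu',2)$ and $(\boldsymbol\nu+\boldsymbol\nu',3)$, shows in the same way that $\psi_k$ is additive. Finally, $\varphi(E^\omega)=0$ gives
$$\sum_{k=1}^K\mathbf b_k\,\psi_k(\mathbf a_k^T\boldsymbol\nu)=\boldsymbol\nu\qquad\text{for all }\boldsymbol\nu\in\mathbb L^r. \tag{11}$$

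*Step 5: such decoders do not exist.* The additive maps $\mathbb L\to\mathbb L$ form a module over the commutative ring $\mathbb L\otimes_{\mathbb Q}\mathbb L$, with $((\lambda\otimes\mu)\psi)(x)=\lambda\psi(\mu x)$. Taking $\boldsymbol\nu=x\mathbf e_\beta$ in (11) gives
$$\sum_k(b_{k,\alpha}\otimes a_{k,\beta})\psi_k-[\mathbf I_r]_{\alpha,\beta}\,\mathrm{id}=0,\qquad\alpha,\beta\in[1:r].$$
This is a homogeneous linear system satisfied by $(\psi_1,\dots,\psi_K,\mathrm{id})$.

The ring homomorphism $\pi(\lambda\otimes\mu)=\lambda\mu$ maps the columns of this system to $\mathbf b_1\mathbf a_1^T,\dots,\mathbf b_K\mathbf a_K^T,-\mathbf I_r$. These are independent, so some minor $\rho$ of order $K+1$ has $\pi(\rho)\ne0$. Multiplying the corresponding equations by the adjugate matrix gives $\rho\cdot\mathrm{id}=0$. But $(\rho\cdot\mathrm{id})(1)=\pi(\rho)\ne0$, a contradiction. ∎

**Proof of Theorem 5.** Suppose $\mathrm{DoF}=K/2$. Then every bound $d_k+d_j\le1$ is tight. Since $K\ge3$, we get $d_k=\delta(J_k)=1/2$ and $\delta(S_k)=1$ for all $k$.

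*Step 1: the diagonal can be changed without changing the rank.* Write $U\sim V$ if $U\preceq V$ and $V\preceq U$. For distinct $k,j,l$ we have $\delta(h_{k,j}X_j+h_{k,l}X_l)\le\delta(J_k)=1/2$, so
$$h_{k,j}X_j\sim h_{k,l}X_l. \tag{12}$$
By scaling and transitivity, $X_1\sim X_1$, and $X_j\sim\beta_jX_1$ for some nonzero $\beta_j\in\mathbb L$. Let $\mathbb F$ be the field of Lemma 7(iv) for $U=X_1$.

For each $k$, pick some $l\ne k$ and set $\alpha_k=h_{k,l}\beta_l$. Put $g_{k,j}=h_{k,j}\beta_j/\alpha_k$. By (12), $g_{k,j}\in\mathbb F$ whenever $j\ne k$.

If also $g_{1,1}\in\mathbb F$, then $h_{1,j}X_j/\alpha_1\preceq g_{1,j}X_1\preceq X_1$ for every $j$. Lemma 7(ii) would give $\delta(S_1)\le1/2$, which is false. So $g_{1,1}\notin\mathbb F$.

View $\mathbb L$ as a subfield of $\mathbb C$ through a generic pair. Some automorphism of $\mathbb C$ fixes $\mathbb F$ and moves $g_{1,1}$. It preserves the rank and the off-diagonal entries of $(g_{k,j})$. Undoing the scaling gives a nonzero diagonal $\mathbf D$ with $\mathrm{rank}(\mathbf H-\mathbf D)=r$.

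*Step 2: dimension count.* Let $c=K-r$, let $\mathcal S$ be the support of $\mathbf D$, and let $p=|\mathcal S|$.

If $p\le c$, choose a set $\mathcal C$ of $r$ indices outside $\mathcal S$. For $k\in\mathcal S$, rank $r$ forces the $(k,k)$ entry of both $\mathbf H$ and $\mathbf H-\mathbf D$ to equal $\mathbf H_{k,\mathcal C}\mathbf H_{\mathcal C,\mathcal C}^{-1}\mathbf H_{\mathcal C,k}$. This contradicts $k\in\mathcal S$.

So $p>c$. Let $\mathcal C$ now be the complement of $\mathcal S$, and consider the Schur complement
$$\mathbf H'=\mathbf A_{\mathcal S}\big(\mathbf I_r-\mathbf B_{\mathcal C}^T\mathbf H_{\mathcal C,\mathcal C}^{-1}\mathbf A_{\mathcal C}\big)\mathbf B_{\mathcal S}^T,$$
where single subscripts select rows. The middle factor has rank $p-c$ and does not involve $(\mathbf A_{\mathcal S},\mathbf B_{\mathcal S})$. Hence $\mathbf H'$ is a generic $p\times p$ matrix of rank $p-c$, and its entries have transcendence degree $p^2-c^2$ over $\mathbb Q$.

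The matrix $\mathbf H'-\mathbf D_{\mathcal S,\mathcal S}$ also has rank $p-c$. So $\mathbf D_{\mathcal S,\mathcal S}^{-1}\mathbf H'$ has $c$-dimensional eigenspaces for both eigenvalues $0$ and $1$. A matrix with this property is specified by the two eigenspaces and its action on a complement. Such matrices therefore lie in a variety over $\mathbb Q$ of dimension at most
$$2c(p-c)+p(p-2c)=p^2-2c^2.$$
Adding the $p$ nonzero entries of $\mathbf D$ gives $p^2-c^2\le p+p^2-2c^2$. Hence $c^2\le p\le K$. ∎
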